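# A sharp consistency threshold for polynomial spline estimation in partial functional linear models with stationary Gaussian predictors

Claude

*Autonomous unpublished manuscript*

**Abstract** The slope of a partial functional linear model can be estimated by unpenalized least squares over splines of degree $k$ with equally spaced knots. We determine the $L^2$ error of this estimator, on the logarithmic scale, for stationary Gaussian predictors. The spectral density $f$ is assumed to decay regularly, faster than every power but no faster than $\exp(-|\xi|^\gamma)$ for some $\gamma<1$. Besides the usual bias and variance, the error contains a boundary term governed by the Szegő–Kolmogorov formula. Suppose that $-\log f(\xi)/\log^2\xi\to\kappa$, and that the slope has a continuous derivative of order $k+1$ which is nonzero at an endpoint. Then a consistent choice of the number of knots exists if $\kappa<k+3/2$, and none exists, even a data-driven one, if $\kappa>k+3/2$. For $0<\kappa<k+3/2$ we find the exact exponent of the best rate, which changes form at $\kappa=1/2$. A further smoothing step removes the boundary loss.

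**Keywords** Functional data analysis · Polynomial spline · Spectral density · Szegő–Kolmogorov formula · Rates of convergence

## 1 Introduction

Many predictors, such as spectra and temperature records, are observed as curves. The functional linear model relates a scalar response to such a curve through a slope function (Ramsay and Silverman 2005). Its partial version adds a vector of ordinary covariates (Shin 2009).

Recovering the slope is an ill-posed problem. It is usually regularized by principal components (Hall and Horowitz 2007) or by a roughness penalty (Cardot et al. 2003; Crambes et al. 2009). Projection on a fixed basis was analysed by Cardot and Johannes (2010) and Comte and Johannes (2012), under a link condition that ties the basis to the covariance operator.

Zhou et al. (2016) use polynomial splines with neither a penalty nor a link condition. Their implementation takes equally spaced knots and chooses the number by cross-validation. They state that the slope estimator attains the rate of ordinary nonparametric regression. The proof of their Lemma 1, however, uses $\langle\Gamma s,s\rangle\ge C\|s\|^2$ uniformly over the spline spaces, which is impossible for a compact covariance operator $\Gamma$. One might expect that fewer knots would repair this. We therefore ask: **how smooth can the predictor be before no number of knots gives consistency, and what is the best rate up to that point?**

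Related failures are known. Seidman (1980) constructed an operator for which least squares projection diverges; see also Kindermann (2016). Interpolation and quadrature with the Gaussian kernel on equally spaced points suffer from Runge's phenomenon (Platte and Driscoll 2005; Karvonen et al. 2019). Platte et al. (2011) showed that fast approximation of analytic functions from such points must be unstable. Interpolation on a half-lattice with a fixed kernel was studied by Schoenberg (1974) and, through Wiener–Hopf factorization, by Bejancu (2020). We know of no result that locates the transition between convergence and divergence.

In this paper we locate it for a class of stationary predictors, by matching upper and lower bounds. The transition occurs at spectral densities of the form $\exp(-\kappa\log^2\xi)$, far short of analyticity, and we identify the critical $\kappa$. The proofs use classical tools: outer functions, a polynomial of Bernstein–Szegő type (Szegő 1975), and Hermite's interpolation formula.

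Section 2 defines the estimator. Section 3 states the results, Section 4 works out examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 Polynomial spline estimation

We observe independent copies $(X_i,\mathbf Z_i,Y_i)$, $i=1,\dots,n$, from the model

$$Y=\langle X,\alpha\rangle+\mathbf Z^T\beta+\varepsilon ,\tag{1}$$

where $\beta\in\mathbb R^p$. The inner product and the norm $\|\cdot\|$ are those of $L^2[0,1]$.

Fix $k\ge0$ and put $d=k+1$. Let $S_N$ be the space of splines of degree $k$ with simple knots $j/N$, so that $\dim S_N=N+k$. For $N+k+p\le n$, the estimator is

$$(\widehat\alpha_N,\widehat\beta_N)=\arg\min_{s\in S_N,\ b\in\mathbb R^p}\sum_{i=1}^n\big(Y_i-\langle X_i,s\rangle-\mathbf Z_i^Tb\big)^2 .$$

Every minimum over $N$ of an estimation error below refers to this whole range of $N$.

Write $\|u\|_\Gamma^2=\langle\Gamma u,u\rangle=E\langle X,u\rangle^2$. Let $\Pi_N$ be the projection on $S_N$ that is orthogonal for $\|\cdot\|_\Gamma$. Without the covariates $\mathbf Z$, the function $\Pi_N\alpha$ is the limit of $\widehat\alpha_N$ for fixed $N$.

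## 3 Asymptotic properties

We use the following conditions.

**(A1)** $X$ is centred and $EX(t)X(t')=\int e^{i\xi(t-t')}f(\xi)\,d\xi$. The spectral density $f$ is even, continuous, positive and integrable, and is $C^1$ on $(0,\infty)$.

**(A2)** The local order of decay $m(\xi)=-\xi f'(\xi)/\{2f(\xi)\}$, $\xi>0$, is nonnegative and nondecreasing. As $\xi\to\infty$,
$$m(\xi)\to\infty,\qquad m(2\xi)=O(m(\xi)),\qquad m(\xi)=O(\xi^\gamma)\ \text{ for some }\gamma<1 .$$

**(A3)** $\alpha\in C^d[0,1]$. For some $\nu\ge0$ we have $|\alpha^{(d)}(t)|\le C\{t(1-t)\}^\nu$, and the reverse inequality holds, with a positive constant, near at least one endpoint.

**(A4)** $(X,\mathbf Z,\varepsilon)$ is centred Gaussian, and $\varepsilon$ is independent of $(X,\mathbf Z)$ with variance $\sigma^2>0$. Moreover $Z_j=\langle X,g_j\rangle+\eta_j$ with $g_j\in L^2[0,1]$, where $\eta$ is independent of $X$ and has a positive definite covariance matrix $\Sigma$.

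*Remark 1* Condition (A3) holds with $\nu=0$ whenever $\alpha\in C^d[0,1]$ and $\alpha^{(d)}$ is nonzero at an endpoint. It holds with an integer $\nu$ for every $\alpha$ that is analytic on $[0,1]$ and is not a polynomial of degree at most $k$. If the $g_j$ belong to $C^d$, then (A1)–(A4) imply conditions (C2)–(C5) of Zhou et al. (2016).

Put $f_N=f(\pi N)$ and

$$\Lambda_N=\frac12\left\{\frac1{\pi N}\int_0^{\pi N}\log f(\xi)\,d\xi-\log f_N\right\}=\frac1{\pi N}\int_0^{\pi N}m(\xi)\,d\xi .\tag{2}$$

Thus $e^{2\Lambda_N}$ is the geometric mean of $f$ over the Nyquist band of the knots, divided by the value of $f$ at the edge of that band. The same geometric mean appears in the Szegő–Kolmogorov formula for the one-step prediction error (Grenander and Szegő 1958). Define

$$B_N=N^{-d}+N^{-d-\nu-1/2}e^{\Lambda_N},\qquad V_{n,N}=\Big(\frac N{nf_N}\Big)^{1/2},\qquad \ell_N=\Lambda_N+\log N .$$

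**Theorem 1** *If (A1)–(A3) hold, then as $N\to\infty$,*
$$\log\|\Pi_N\alpha-\alpha\|=\log B_N+o(\ell_N).$$

**Theorem 2** *Suppose that (A1)–(A4) hold. There are $N_0$ and a sequence $\epsilon_N\to0$, both independent of $n$, with the following property. For $N\ge N_0$ and $n\ge N+k+p$, with probability at least $1-N^{-2}$,*
$$\|\widehat\alpha_N-\alpha\|\ge e^{-\epsilon_N\ell_N}(B_N+V_{n,N}),$$
*and, if also $n\ge2(N+k+p)$,*
$$\|\widehat\alpha_N-\alpha\|\le e^{\epsilon_N\ell_N}(B_N+V_{n,N}).$$

*Remark 2* The second term of $B_N$ arises at the endpoints. In the interior, the fit can cancel low-frequency errors with knots on both sides. At an endpoint it can use only one side, and this magnifies the local error by $e^{\Lambda_N}$.

Theorem 2 also shows that $\|\widehat\alpha_N-\alpha\|\to\infty$ in probability when $N\asymp n^r$, $0<r<1/2$. Hence Theorem 2 of Zhou et al. (2016) does not hold under its stated conditions. Their results on $\beta$ and $\sigma^2$ are not at issue here.

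The failure probabilities are summable in $N$, so Theorem 2 covers every rule for choosing $N$.

**Corollary 1** *Suppose that (A1)–(A4) hold and that $-\log f(\xi)/\log^2\xi\to\kappa\in[0,\infty]$. Put*
$$\kappa^*=k+\tfrac32+\nu,\qquad \tau=\min\{k+1,\ \kappa^*-\kappa\}.$$

*(i) If $\kappa<\kappa^*$, let $N_n$ be the largest $N$ with $nf_N\ge N^{2d+1}$. Then $N_n\to\infty$ and $\|\widehat\alpha_{N_n}-\alpha\|=N_n^{-\tau+o_p(1)}$.*

*(ii) If $0<\kappa<\kappa^*$, then*
$$\frac{\log\min_N\|\widehat\alpha_N-\alpha\|}{\sqrt{\log n}}\xrightarrow{P}-\frac{\tau}{\sqrt\kappa},$$
*and the choice $N_n$ attains this limit.*

*(iii) If $\kappa>\kappa^*$, then $\min_N\|\widehat\alpha_N-\alpha\|$ converges in probability to a positive constant. Moreover $\|\widehat\alpha_{\widehat N}-\alpha\|\xrightarrow{P}\infty$ for every data-driven $\widehat N\xrightarrow{P}\infty$. This includes leave-one-out cross-validation over any range $1\le N\le\bar N_n$ with $\bar N_n\to\infty$.*

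The loss is due to the estimator and can be repaired. Let
$$w(y)=\{\sin(y/r)/(y/r)\}^r,\qquad r=2d+2 .$$
For $0<h\le1$, let $\widetilde\alpha(t)$ be the value at $t$ of the polynomial $P$ of degree at most $k$ that minimizes
$$\int_0^1\{\widehat\alpha_N(y)-P(y)\}^2\,w\big((y-t)/h\big)\,dy .$$
This is local polynomial smoothing with a band-limited weight.

**Theorem 3** *Suppose that (A1)–(A4) hold, $N\to\infty$ and $N/n\to0$. Then*
$$\|\widetilde\alpha-\alpha\|_\infty=O_p\left(h^d+\Big\{\frac{N/n+\|\alpha-\Pi_N\alpha\|_\Gamma^2}{h\,f(1/h)}\Big\}^{1/2}\right),$$
*which tends to zero if $h\to0$ slowly enough. If the limit $\kappa$ exists and $0<\kappa<\infty$, take $N=\lceil\exp(\log^{2/3}n)\rceil$ and let $h$ solve $nf(1/h)h^{2d+1}=N$. Then*
$$\|\widetilde\alpha-\alpha\|_\infty\le\exp\big\{-(k+1+o_p(1))\sqrt{(\log n)/\kappa}\big\}.$$

## 4 Examples

**Example 1.** Let $f(\xi)=\exp\{-\kappa\log^2(e+|\xi|)\}$ with $\kappa>0$. Then (A1) and (A2) hold and $\Lambda_N\sim\kappa\log N$. For $\nu=0$, Corollary 1 gives three regimes.

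| Range | $\min_N\Vert\widehat\alpha_N-\alpha\Vert$ |
|---|---|
| $0<\kappa\le1/2$ | $\exp\{-(k+1+o_p(1))\sqrt{(\log n)/\kappa}\}$ |
| $1/2<\kappa<k+3/2$ | $\exp\{-(k+3/2-\kappa+o_p(1))\sqrt{(\log n)/\kappa}\}$ |
| $\kappa>k+3/2$ | tends to a positive constant |

Theorem 3 restores the rate of the first row in all three regimes.

**Example 2.** Let $f(\xi)=\exp(-|\xi|^\gamma)$ with $0<\gamma<1$. Here $\kappa=\infty$, and for every slope satisfying (A3),
$$\log\|\Pi_N\alpha-\alpha\|\sim\frac{\gamma}{2(1+\gamma)}(\pi N)^\gamma .$$

**Example 3.** Zhou et al. (2016) use $k=2$. The slopes in their Models 3 and 4 have $\alpha'''(0)\ne0$, so for these slopes $\kappa^*=7/2$. The predictors in their simulations are not of the type (A1)–(A2). For $\alpha(t)=\cos\pi t$ and $k=2$ we have $\nu=1$, and the threshold rises to $9/2$.

## 5 Conclusion and further research

Under (A1)–(A4), the error of the spline estimator is described by three terms: the approximation error, the variance, and a boundary term amplified by $e^{\Lambda_N}$. When the limit $\kappa$ exists, the boundary term dominates the bias for $\kappa>\nu+1/2$ and destroys consistency for $\kappa>k+3/2+\nu$.

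We have not decided the case $\kappa=\kappa^*$, which needs finer information than the factor $e^{o(\ell_N)}$ provides. Analytic covariances are excluded, because the two boundary layers in our construction would overlap. The tuning parameters in Corollary 1(i) and Theorem 3 depend on $f$, and their data-driven choice remains to be studied.

## Appendix

Throughout, $N$ is large, and we write $m=m(\pi N)$, $\Lambda=\Lambda_N$, $\ell=\ell_N$ and $\Pi=\Pi_N$. The letters $c,C$ denote positive constants independent of $N$ and $n$. We write $A\preceq B$ if $A\le e^{o(\ell)}B$, where the $o(\ell)$ term is deterministic and uniform in all free variables.

By (A2),
$$m(\pi N/4)\ge cm,\qquad m(2\pi N)\le Cm,\qquad cm\le\Lambda\le m .$$
Hence $\ell\asymp m+\log N$. Constants and fixed powers of $m$ and of $\log N$ are $\preceq1$.

In the lemmas we identify $u\in L^2[0,1]$ with the function $N^{-1/2}u(t/N)$ on $[0,N]$, extended by zero. This preserves $\|u\|$ and moves the knots to the integers. In these coordinates put $\mathcal Fu(\theta)=\int u(t)e^{i\theta t}dt$ and

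$$\Phi(\theta)=\frac12\log\frac{f(N\theta)}{f_N}=\int_{|\theta|}^\pi\frac{m(Ny)}y\,dy,\qquad \|u\|_*^2=\int_{\mathbb R}|\mathcal Fu|^2e^{2\Phi}\,d\theta=\frac{\|u\|_\Gamma^2}{f_N}.$$

The function $\Phi$ is nonincreasing in $|\theta|$, vanishes at $\pi$, and has mean $\Lambda$ on $[0,\pi]$. Moreover,

$$\Phi(0)\le Cm\log N,\qquad \Phi(\pi-\delta)\le\delta m\ \ (0<\delta\le1),\qquad e^{\Phi(\theta)}\le\pi/|\theta|\ \ (|\theta|\ge\pi).\tag{3}$$

The B-spline on $[0,d]$ has transform $\{(e^{i\theta}-1)/(i\theta)\}^d$. This gives the following fact.

**(S)** If a real polynomial $P$ of degree at most $M$ is divisible by $(z-1)^d$, then $P(e^{i\theta})/(i\theta)^d$ is the transform of a spline of degree $k$ with integer knots, supported in $[0,M]$.

**Lemma 1** *For $s\in S_N$ and $u\in L^2$, we have $\|s\|\preceq\|u\|+\|u-s\|_*$.*

*Proof* Fix $0<\delta<1$ and let $A^2=\int_{|\theta|\le\pi+\delta}|\mathcal Fs|^2$. Differentiating $s$ $d$ times as a distribution gives
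$$\theta^d\mathcal Fs(\theta)=W(\theta)+P(\theta)+e^{iN\theta}Q(\theta).$$
Here $W$ is $2\pi$-periodic, and $P,Q$ are polynomials of degree at most $k$ that vanish at zero.

Put $P^*(\theta)=P(\theta)-P(\theta-2\pi)$, and define $Q^*$ likewise. On $I=[\pi-\delta,\pi+\delta]$, subtract the identity at $\theta-2\pi$ from the identity at $\theta$. This gives $\|P^*+e^{iN\theta}Q^*\|_{L^2(I)}\le CA$. Integration by parts bounds the cross term in the square of this norm by $C_\delta N^{-1}\|P^*\|_{L^2(I)}\|Q^*\|_{L^2(I)}$. The map $P\mapsto P^*$ is injective, so for large $N$ all coefficients of $P$ and $Q$ are at most $C_\delta A$ in modulus.

It follows that $\|W\|_{L^2[-\pi,\pi]}\le C_\delta A$, and then that $\int_{|\theta|>\pi}|\mathcal Fs|^2\le C_\delta A^2$. Thus $\|s\|\le C_\delta A$. Finally,
$$A\le\sqrt{2\pi}\,\|u\|+e^{-\Phi(\pi+\delta)}\|u-s\|_*,\qquad -\Phi(\pi+\delta)\le C\delta m .$$
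Since $\delta$ is arbitrary, the lemma follows. □

Set $a=\log^{-2}N$, $b=\log^{-4}N$ and $\rho=1-b$.

**Lemma 2** *Let $\Psi:[0,\pi]\to[0,\Phi(0)]$ be continuous and nonincreasing, continued as a constant on each side of $[0,\pi]$. Define*
$$H(z)=\frac1{2\pi}\int_{-\pi}^\pi\frac{e^{iy}+\rho z}{e^{iy}-\rho z}\,\Psi(|y|)\,dy .$$
*Then $H$ has real Taylor coefficients, $H(0)=\pi^{-1}\int_0^\pi\Psi$, and the following hold.*

*(i) $|H|\le Cm\log^5N$ on $|z|\le1+b/2$, and $|H^{(j)}|\le C_jm\log^{5+4j}N$ on $|z|\le1$.*

*(ii) $\Psi(|\theta|+a)-o(m)\le\operatorname{Re}H(e^{i\theta})\le\Psi(|\theta|-a)+o(m)$ for $|\theta|\le\pi$.*

*(iii) For $-1\le x\le0$,*
$$H'(x)=\frac{2\rho}\pi\int_0^\pi\frac{\sin y}{1-2\rho x\cos y+\rho^2x^2}\,\{-d\Psi(y)\}\ge0 .$$

*Proof* On $|z|\le1+b/2$ the kernel has modulus at most $4/b$. Together with (3) and Cauchy's estimates, this gives (i).

The real part of the kernel is the Poisson kernel, whose mass outside $[-a,a]$ is at most $Cb/a$. Since $\Phi(0)b/a=o(m)$, we obtain (ii).

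For $j\ge1$, integration by parts shows that the $j$th Taylor coefficient of $H$ is $2\rho^j(\pi j)^{-1}\int_0^\pi\sin(jy)\{-d\Psi(y)\}$. Summing the differentiated series gives (iii). □

**Lemma 3** *There is a real polynomial $\omega$ of even degree $M\asymp m\log^{10}N$, divisible by $(z-1)^d$, such that*
$$|\omega(e^{i\theta})|\preceq|\theta|^de^{-\Phi(\theta)}\qquad(|\theta|\le\pi),\tag{4}$$
$$\omega(-r)\succeq e^{-\Lambda}(1+r^M)+r^{M/2}(r+1/r)\qquad(r>0).\tag{5}$$

*Proof* Apply Lemma 2 with $\Psi(y)=\Phi((y-a)_+)$. By (3),
$$H(0)\le\Lambda+o(m),\qquad \operatorname{Re}H(e^{i\theta})\ge\Phi(\theta)-o(m),\qquad H(-1)\le\Phi(\pi-2a)+o(m)=o(m).$$
Let $D=\lceil m\log^{10}N\rceil$. By (i), $|H'|\le2D$ on the unit disc. Together with (iii), this gives, for $0\le r\le1$,
$$H(-r)\le\min\{\Lambda,\ 2D(1-r)\}+o(m).$$

Let $q$ be the Taylor polynomial of $e^{-H/2}$ of degree $D$. By (i), its relative error on the closed unit disc is at most $Cb^{-1}\exp(Cm\log^5N)(1+b/2)^{-D}$, which tends to zero. Hence
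$$|q(e^{i\theta})|^2\preceq e^{-\Phi(\theta)},\qquad q(-r)^2\succeq\max\{e^{-\Lambda},r^{2D}\}\quad(0\le r\le1).$$
Put
$$\omega(z)=(1-z)^{2d}\{q(z)^2+z^{4D}q(1/z)^2\},\qquad M=4D+2d .$$
Then (4) holds. Since $\omega(-r)\ge(1+r)^{2d}q(-r)^2$, the bound (5) holds for $r\le1$. It extends to $r\ge1$ because $\omega(z)=z^M\omega(1/z)$. □

Note that $M\preceq1$ and $M=O(N^\gamma\log^{10}N)=o(N)$. Let $\partial=[0,M]\cup[N-M,N]$.

**Lemma 4** *For $u\in L^2[0,N]$,*
$$\|u-\Pi u\|_*+\|\Pi u\|\preceq\|u\|+e^\Lambda\|u\mathbf 1_\partial\| .$$

*Proof* Put $A_x=e^\Lambda$ for $x\in[0,1]$, and $A_x=1$ for $x\in[M/2-1,M/2]$. For such $x$ let $\psi_x(z)=z^x(\log z)^d$, with principal branches. The polynomial $\omega$ has no zeros on $(-\infty,0]$. Let $P_x$ be the polynomial of degree less than $M$ that interpolates $\psi_x$ at the zeros of $\omega$, with multiplicities. It is real and divisible by $(z-1)^d$.

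Hermite's formula states that
$$\psi_x(z)-P_x(z)=\frac{\omega(z)}{2\pi i}\oint\frac{\psi_x(\zeta)\,d\zeta}{\omega(\zeta)(\zeta-z)},$$
where the contour lies in the slit plane and surrounds $z$ and the zeros of $\omega$. Deform it onto the two sides of the negative axis. The circles about $0$ and $\infty$ contribute nothing in the limit. For $z=e^{i\theta}$ with $|\theta|<\pi$, we obtain
$$|\psi_x(z)-P_x(z)|\le\frac{|\omega(z)|}\pi\int_0^\infty\frac{r^x(|\log r|+\pi)^d}{\omega(-r)\,|r+z|}\,dr .$$
By (5), $r^x/\omega(-r)\preceq A_x\min(1,1/r)$. Also $|r+z|\ge(1+r)\cos(\theta/2)$. Using (4) and $M\preceq1$, we get
$$|\psi_x(e^{i\theta})-P_x(e^{i\theta})|\preceq A_x|\theta|^de^{-\Phi(\theta)}\qquad(|\theta|\le\pi-1/(2M)).\tag{6}$$
In particular $|P_x|\preceq A_x$ on this arc. Bernstein's inequality $\max|P_x'|\le M\max|P_x|$ on the unit circle extends this bound to the whole circle, at the cost of a factor two.

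Let $s_x$ be the spline that (S) associates with $P_x$, and put $E_x(\theta)=e^{ix\theta}-\mathcal Fs_x(\theta)$. For $|\theta|<\pi$ we have $E_x=(\psi_x-P_x)/(i\theta)^d$. Use (6) on the arc, and use (3) and the bound on $P_x$ for all other real $\theta$. This gives
$$|E_x(\theta)|e^{\Phi(\theta)}\preceq\frac{A_x}{1+|\theta|}\qquad(\theta\in\mathbb R).\tag{7}$$

Suppose first that $u$ is supported in $[0,M]$. Define
$$s=\sum_j\int_0^1u(j+x)\,s_x(\cdot-j)\,dx\in S_N,\qquad U_x(\theta)=\sum_ju(j+x)e^{ij\theta}.$$
Then $\mathcal F(u-s)=\int_0^1U_xE_x\,dx$. Each $U_x$ is $2\pi$-periodic, and $\int_0^1\int_{-\pi}^\pi|U_x|^2\,d\theta\,dx=2\pi\|u\|^2$. Thus (7) and the Cauchy–Schwarz inequality give $\|u-s\|_*\preceq e^\Lambda\|u\|$. Reflection handles support in $[N-M,N]$.

If $u$ is supported in $[M,N-M]$, integrate over $x\in[M/2-1,M/2]$ instead. All the translates involved are again supported in $[0,N]$, and now $\|u-s\|_*\preceq\|u\|$.

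Split a general $u$ into these three parts. The projection $\Pi u$ minimizes $\|u-s\|_*$, which proves the bound on the first term. Lemma 1 then bounds $\|\Pi u\|$. □

**Lemma 5** *Let $\lambda_1,\dots,\lambda_{N+k}$ be the eigenvalues of the form $\|\cdot\|_\Gamma^2$ on $S_N$ relative to $\|\cdot\|^2$. All of them are $\succeq f_N$, and at least $J=\lfloor N/M\rfloor$ of them are $\preceq f_N$.*

*Proof* The first claim is Lemma 1 with $u=0$.

For the second, let $s_0$ be the spline that (S) associates with $\omega$. By (3) and (4), $|\mathcal Fs_0|e^\Phi\preceq(1+|\theta|)^{-1}$. By (5), $\sqrt M\|s_0\|\ge|\mathcal Fs_0(\pi)|\succeq1$. The translates $s_0(\cdot-jM)$, $0\le j<J$, are orthogonal in $L^2$. Hence every $s=\sum_jc_js_0(\cdot-jM)$ satisfies $\|s\|_*^2\preceq\sum_jc_j^2\preceq\|s\|^2$. The min–max principle completes the proof. □

### Proof of Theorem 1

Write $\Delta=\alpha-\Pi\alpha$.

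*Upper bound.* The local spline approximation of de Boor (2001, Chap. XII) provides $s\in S_N$ such that, on the original interval,
$$|\alpha(t)-s(t)|\le CN^{-d}\sup_{|y-t|\le d/N}|\alpha^{(d)}(y)| .$$
For $u=\alpha-s$, condition (A3) gives
$$\|u\|\le CN^{-d},\qquad \|u\mathbf 1_\partial\|\le CN^{-d}(M/N)^{\nu+1/2}\preceq N^{-d-\nu-1/2}.$$
Since $\Delta=u-\Pi u$, Lemma 4 yields
$$\|\Delta\|+\|\Delta\|_*\preceq B_N .\tag{8}$$

*Lower bound.* The derivative $\alpha^{(d)}$ is bounded away from zero on some interval. On each knot interval inside it, test $\alpha-s$ against the normalized Legendre polynomial of degree $d$. Rodrigues' formula shows that the local $L^2$ error is at least $cN^{-d-1/2}$ for every $s\in S_N$. Summing the squares gives $\|\Delta\|\ge cN^{-d}$.

It therefore remains to consider those $N$ with $\Lambda\ge(\nu+\frac12)\log N$. For these,
$$\ell\le3m,\qquad B_N\le2N^{-d-\nu-1/2}e^\Lambda .\tag{9}$$
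By reflection, we may assume that the lower bound in (A3) holds at $t=0$. We construct a function that is orthogonal to $S_N$ and detects $\alpha$ at this endpoint.

*Step 1: the test function.* Fix $0<\delta<1/2$ and apply Lemma 2 with $\Psi(y)=\Phi(\min\{y+a,\pi-\delta\})$. Fix an integer $R>2k+\nu$, and put
$$G(z)=(1+z)^Re^{H(z)-H(0)},\qquad L(t)=\int_0^1G(-r)r^t\,dr .$$
Deforming the unit circle onto the two sides of $[-1,0]$ gives
$$\sin(\pi t)L(t)=-\frac12\int_{-\pi}^\pi G(e^{i\theta})e^{i\theta(t+1)}\,d\theta\qquad(t>-1).\tag{10}$$
Let $T(t)=t^k(1-t/N)^k\sin(\pi t)L(t)$. This function vanishes at every knot, and to order $d$ at $0$ and $N$. Integration by parts shows that $T^{(d)}$ is orthogonal to $S_N$ on $[0,N]$. Consequently,
$$\mathcal I:=\Big|\int_0^N\Delta\,T^{(d)}\Big|=N^{-d-1/2}\Big|\int_0^N\alpha^{(d)}(t/N)\,T(t)\,dt\Big| ,$$
where $\Delta$ is in the dilated coordinates and $\alpha$ on the right is the original slope.

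*Step 2: a lower bound for $\mathcal I$.* Wherever $\Psi$ is not constant, $-\Psi'(y)=m(N(y+a))/(y+a)$. This is at most $m/y$, and it is at least $cm$ on $[\pi/2,2\pi/3]$. Lemma 2(iii) therefore gives $H'\ge cm$ on $[-1,0]$ and $H'\le Cm$ on $[-1/2,0]$. It follows that
$$G(-r)\ge c\quad(0\le r\le1/m),\qquad 0\le G(-r)\le C(1-r)^R(mr)^{-7/4}\quad(0<r\le1).$$
Hence
$$L(t)\ge cm^{-1-t}\quad(0\le t\le1),\qquad 0\le L(t)\le Cm^{-7/4}t^{-R-1}\quad(t\ge1).$$

On $(0,1)$ the integrand $\alpha^{(d)}(t/N)T(t)$ has constant sign, and the range $[1/4,1/2]$ contributes at least $cN^{-\nu}m^{-3/2}$ in absolute value. The range $[1,N]$ contributes at most $CN^{-\nu}m^{-7/4}$. Since $m\to\infty$,
$$\mathcal I\succeq N^{-d-\nu-1/2}.\tag{11}$$

*Step 3: an upper bound for $\mathcal I$.* Multiplying (10) by a power of $t$ corresponds to differentiating in $\theta$. No boundary terms arise, because $R>2k$. Thus $T^{(d)}(t)=\int_{-\pi}^\pi U(\theta)e^{i\theta t}d\theta$, where, by Lemma 2(i),
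$$|U(\theta)|\preceq\exp\{\operatorname{Re}H(e^{i\theta})-H(0)\}.$$
By Lemma 2(ii) and (3),
$$\operatorname{Re}H(e^{i\theta})\le\max\{\Phi(\theta),\delta m\}+o(m).$$
Flattening $\Phi$ on $[\pi-\delta,\pi]$ raises its mean, so
$$H(0)\ge\Lambda+\frac1\pi\int_{\pi-\delta}^\pi\{\Phi(\pi-\delta)-\Phi(y)\}\,dy-\frac{a\Phi(0)}\pi\ge\Lambda+c\delta^2m-o(m).$$
Since $\mathcal I=|\int_{-\pi}^\pi U\,\mathcal F\Delta|$, the Cauchy–Schwarz inequality gives
$$\mathcal I\preceq e^{-\Lambda-c\delta^2m}\big(\|\Delta\|_*+e^{\delta m}\|\Delta\|\big).\tag{12}$$

By (8) and (9), the term containing $\|\Delta\|_*$ is at most $N^{-d-\nu-1/2}e^{-c\delta^2m+o(m)}$. This is negligible compared with (11). Hence
$$\|\Delta\|\succeq e^{-\delta m}N^{-d-\nu-1/2}e^\Lambda .$$
As $\delta$ is arbitrary, $\|\Delta\|\succeq B_N$. □

### Proof of Theorem 2

Let $\phi_j$ be an orthonormal eigenbasis of $S_N$ corresponding to the $\lambda_j$ of Lemma 5. Write $g=(g_1,\dots,g_p)^T$ and $\widetilde{\mathbf Z}=\mathbf Z-\langle X,\Pi g\rangle$. This vector is independent of the variables $\langle X,\phi_j\rangle$, and its covariance matrix satisfies $\Sigma_N\ge\Sigma$. Put
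$$\vartheta=\Sigma_N^{-1}\langle\Gamma(g-\Pi g),\Delta\rangle .$$
Then
$$Y=\langle X,\Pi\alpha\rangle+\mathbf Z^T\beta+\widetilde{\mathbf Z}^T\vartheta+\varepsilon',$$
where $\varepsilon'$ is normal and independent of the regressors. Its variance $\sigma_N^2$ lies in $[\sigma^2,\sigma^2+\|\Delta\|_\Gamma^2]$, and $\|\Delta\|_\Gamma\le\|\alpha\|_\Gamma$.

The $q=N+k+p$ regressors $\lambda_j^{-1/2}\langle X,\phi_j\rangle$ and $\Sigma_N^{-1/2}\widetilde{\mathbf Z}$ are independent standard normal variables. For such a design matrix $W$ and a unit vector $v$, the variable $1/\{v^T(W^TW)^{-1}v\}$ has the $\chi^2_{n-q+1}$ distribution. By the Cramér–Wold device, the least squares error has the law of $\sigma_N\chi^{-1/2}(\zeta,\zeta')$. Here $(\zeta,\zeta')$ is standard normal in $\mathbb R^{N+k}\times\mathbb R^p$, and $\chi\sim\chi^2_{n-q+1}$ is independent of it. Therefore

$$\widehat\alpha_N-\alpha\overset{D}{=}\Delta_N'+\frac{\sigma_N}{\sqrt\chi}\Big\{\sum_j\frac{\zeta_j\phi_j}{\sqrt{\lambda_j}}-(\Sigma_N^{-1/2}\zeta')^T\Pi g\Big\},\qquad \Delta_N'=-\Delta-\vartheta^T\Pi g .\tag{13}$$

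*The deterministic part.* Lemma 4 gives $\|\Pi g_j\|\preceq e^\Lambda$ and $\|g_j-\Pi g_j\|_\Gamma\preceq f_N^{1/2}e^\Lambda$. With (8), this yields $\|\vartheta^T\Pi g\|\preceq f_Ne^{2\Lambda}B_N$. By (2) and (A2),
$$f_Ne^{2\Lambda}\le\{f(0)f(\pi N/2)\}^{1/2}\le e^{-c\ell}.$$
Theorem 1 now gives $\|\Delta_N'\|=e^{o(\ell)}B_N$.

*The random part.* Suppose that $q\le n/2$. Outside an event of probability at most $Ce^{-cN}$, we have $\chi\ge n/8$ and $|\zeta|^2+|\zeta'|^2\le2q$. By Lemma 5 and the inequality $e^{2\Lambda}\le f(0)/f_N$, the random term in (13) then has norm $\preceq V_{n,N}$. This proves the upper bound.

For any $q\le n$, condition on $\chi$ and $\zeta'$, and project (13) on the $J$ eigenfunctions with $\lambda_j\preceq f_N$. A noncentral $\chi^2_J$ variable is below $J/2$ with probability at most $e^{-cJ}$, and $P(\chi>2n)\le e^{-cn}$. Also $J\succeq N$ and $J\ge N^{(1-\gamma)/2}$. Thus, with probability at least $1-Ce^{-cJ}$,
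$$\|\widehat\alpha_N-\alpha\|\succeq V_{n,N}.\tag{14}$$

Choose $t_N=o(\ell)$ with $t_N\to\infty$ that dominates the $o(\ell)$ terms above. If $V_{n,N}\ge e^{-3t_N}B_N$, then (14) proves the lower bound.

Otherwise $q\le n/2$, because $q>n/2$ would imply $V_{n,N}^2\ge c/f_N\ge cB_N^2$. In this case the random term in (13) has norm at most $e^{-2t_N}B_N$, while $\|\Delta_N'\|\ge e^{-t_N}B_N$. The lower bound again follows. For large $N$, the exceptional probabilities add up to less than $N^{-2}$. □

### Proof of Corollary 1

The function $u\mapsto-\frac12\log f(e^u)$ is convex, with derivative $m(e^u)$. Comparison with difference quotients shows that $m(\xi)/\log\xi\to\kappa$. By (2), $\Lambda_N/\log N\to\kappa$.

(i) Here $\ell=O(\log N)$ and $B_N=N^{-\tau+o(1)}$. By definition, $N_n\to\infty$, $N_n=O(n^{1/3})$ and $V_{n,N_n}\le N_n^{-d}$. Apply Theorem 2.

(ii) We have $\log N_n\sim\sqrt{(\log n)/\kappa}$, so (i) gives the upper bound.

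For the lower bound, fix $\delta>0$ and a large $N_1$. With probability at least $1-2/N_1$, the lower bound of Theorem 2 holds for all $N\ge N_1$ simultaneously. On this event there are three cases.

- For $N<N_1$, the error is at least the positive distance from $\alpha$ to $S_N$.
- For $N_1\le N\le N_n^{1+\delta}$, the error is at least $N^{-\tau-\delta}\ge N_n^{-(\tau+\delta)(1+\delta)}$.
- For $N>N_n^{1+\delta}$ and large $n$, we have $nf_N\le1$. Hence $V_{n,N}\ge N^{1/2}$, and the error is at least $1$.

Let $n\to\infty$, then $N_1\to\infty$, and then $\delta\to0$.

(iii) Now $\log B_N\ge c\ell$ for large $N$. Hence $\|\Delta_N'\|\to\infty$. Moreover, with probability at least $1-2/N_1$, the error is at least $N^{c/2}$ for all $N\ge N_1$. This proves the claim about $\widehat N$.

For fixed $N$, (13) shows that the error converges in probability to $\|\Delta_N'\|$, which is positive because $\alpha\notin S_N$. The minimum error therefore converges to $\min_N\|\Delta_N'\|>0$.

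Finally, for fixed $N$ the leave-one-out score converges in probability to $\sigma_N^2$, since the largest leverage tends to zero. We have
$$\sigma_N^2-\sigma^2=\|\Delta-\vartheta^T(g-\Pi g)\|_\Gamma^2+\vartheta^T\Sigma\vartheta>0 .$$
This difference is at most $\|\Delta\|_\Gamma^2\le CN^{-2d}$. So for each $N_1$ there is a fixed $N'$ whose limiting score is smaller than those of $1,\dots,N_1$. The cross-validated choice thus tends to infinity in probability. □

### Proof of Theorem 3

We work on the original interval. The normal equations give $\widetilde\alpha(t)=\int_0^1K_t(y)\widehat\alpha_N(y)\,dy$, where
$$K_t(y)=h^{-1}p_t\big((y-t)/h\big)\,w\big((y-t)/h\big)$$
and $p_t$ is a polynomial of degree at most $k$. Its coefficients are bounded uniformly in $t$ and $h$. Indeed, the moment matrix dominates that of $w$ on $[0,1/2]$ or on $[-1/2,0]$.

The kernel reproduces polynomials of degree at most $k$, and $\int|y|^{2d-1}w(y)\,dy<\infty$. Taylor's formula therefore gives $|\int_0^1K_t\alpha-\alpha(t)|\le Ch^d$.

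As a function on $\mathbb R$, $K_t$ has squared $L^2$ norm at most $C/h$, and its Fourier transform is supported in $[-1/h,1/h]$. By Parseval's identity and the monotonicity of $f$,
$$\Big|\int_0^1K_t\,(\widehat\alpha_N-\alpha)\Big|\le C\{hf(1/h)\}^{-1/2}\|\widehat\alpha_N-\alpha\|_\Gamma .$$
Since $\Pi$ is a contraction for $\|\cdot\|_\Gamma$, (13) gives $\|\widehat\alpha_N-\alpha\|_\Gamma^2=O_p(N/n+\|\Delta\|_\Gamma^2)$. This proves the first assertion, and consistency follows from $\|\Delta\|_\Gamma\to0$.

For $0<\kappa<\infty$ and the stated $N$, (8) gives $\|\Delta\|_\Gamma^2\le f_NN^{O(1)}\le1/n$ for large $n$. The stated $h$ then makes the error $O_p(h^d)$, and $\log(1/h)\sim\sqrt{(\log n)/\kappa}$. □
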